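# A Short Proof of the Oracle Property Under the Strong Heredity Constraint

Claude

*Autonomous unpublished manuscript*

We give a short proof of the oracle property of the strong heredity interaction model of Choi, Li, and Zhu (2010). Under standard likelihood regularity conditions and their rates for the penalty weights, a local minimizer exists that is consistent at the usual rate, and every such minimizer is sparse and asymptotically normal. One argument covers both a fixed number of parameters and a number $q_n$ with $q_n^5/n\to0$. It expands the score once and evaluates one first-order inequality at two kinds of points. Existence follows at the end from the triangle inequality, so no consistency lemma is needed. Provided that interactions with a zero parent carry positive weights, the Fisher information has to be nonsingular only on the nonzero coefficients.

KEY WORDS: Heredity structure; LASSO; Oracle property; Two point inequality.

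## 1. INTRODUCTION

Suppose that a response $y$ is regressed on predictors $x_1,\ldots,x_p$ and their products $x_kx_{k'}$. Strong heredity allows a product into the model only together with both of its factors. Choi, Li, and Zhu (2010) enforce this rule by writing the coefficient of $x_kx_{k'}$ as $\gamma_{kk'}\beta_k\beta_{k'}$ and placing weighted $L_1$ penalties on $\beta$ and $\gamma$. They call the method the strong heredity interaction model (SHIM). Their main result, Theorems 1–3, is its oracle property: the zero coefficients are estimated as exactly zero with probability tending to 1, and the other estimates have the limit law they would have if the zeros were known.

There are three familiar routes to such a result.

* Fan and Li (2001) and Fan and Peng (2004) first prove consistency by bounding the criterion on a sphere. They then expand the partial derivatives to obtain sparsity, and finally expand and invert the score equations to obtain normality. Zhou and Zhu (2010) adapt this route to a hierarchical penalty.
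* The convexity method (Hjort and Pollard 1993; Knight and Fu 2000; Zou 2006) gives consistency and normality together. It is formulated for convex criteria in fixed dimension, whereas the SHIM criterion is not convex.
* The primal–dual witness method (Wainwright 2009; Fan and Lv 2011; Loh and Wainwright 2017) solves a second problem restricted to the true support and bounds its solution. It then checks dual feasibility and shows that this solution is a local minimizer of the full problem.

In this paper, we reverse the usual order and prove existence last. We minimize the criterion over a small closed ball, without asking whether the minimizer lies on the boundary. Two moves stay in the ball in any case: shrinking a coordinate whose true value is zero, and moving toward the linearized oracle estimate. The first gives sparsity. The second shows that the minimizer is within $o_p(n^{-1/2})$ of that estimate, which gives normality and also shows that the minimizer is interior. The sphere bound, the restricted problem, the dual certificate, and the inversion of a sample Hessian all drop out.

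The ingredients are known, and our contribution is this arrangement of them. The first-order inequality is the *two point inequality* of van de Geer (2016). Loh and Wainwright (2015) and Elsener and van de Geer (2019) use such inequalities, at nonrandom points, to bound the error of nonconvex estimates. Comparison with a linearized estimate is the idea behind Hjort and Pollard (1993). That a penalty larger than the score forces a zero is the sparsity argument of Fan and Li (2001). That an interaction parameter vanishes with a parent, and so needs no rate for its weight, is due to Choi, Li, and Zhu (2010).

The original regularity conditions and proofs are in an online supplement that we have not been able to consult. We therefore state our conditions in full. They are implied by the likelihood conditions of Fan and Li (2001) and Fan and Peng (2004), whose framework the original paper follows.

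Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. The conditions and the complete proof are in the Supplemental Materials below.

## 2. STRONG HEREDITY INTERACTION MODEL

Let $V_i=(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent and identically distributed. Their density $f(V,\theta)$ depends on $\theta=(\beta,\gamma)$ only through

$$
g(\mathbf x)=\beta_0+\sum_{k}\beta_kx_k+\sum_{k<k'}\gamma_{kk'}\beta_k\beta_{k'}\,x_kx_{k'} . \tag{1}
$$

The vector $\theta$ has $q=p(p+1)/2$ coordinates $\theta_j$, each of which is a $\beta_k$ with $k\ge1$ or a $\gamma_{kk'}$. After division by $n$, the SHIM criterion is

$$
Q(\theta)=L(\theta)+\sum_{j=1}^q\lambda_j|\theta_j|,
\qquad
L(\theta)=-\frac1n\sum_{i=1}^n\log f(V_i,\theta). \tag{2}
$$

The weights $\lambda_j\in[0,\infty)$ may depend on the data, in which case limits involving them are limits in probability. We usually omit the subscript $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the square root of the sum of the squared entries of an array.

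## 3. ASYMPTOTIC ORACLE PROPERTY

*Problem Setup.* The true model obeys strong heredity, and its parameter $\theta^*$ is normalized so that $\gamma^*_{kk'}=0$ whenever $\beta_k^*\beta_{k'}^*=0$. We divide the coordinates into three sets:

* $\mathcal A$ contains the $s$ coordinates with $\theta_j^*\neq0$.
* $\mathcal B$ contains the zero main effects, and the zero interactions whose two parents are nonzero.
* $\mathcal O$ contains the interactions with a zero parent.

As in the original paper, $\theta$ omits the intercept. An unknown intercept can be added to $\mathcal A$ with weight zero, without changing the proof. Put

$$
a_n=\max_{j\in\mathcal A}\lambda_j,\qquad b_n=\min_{j\in\mathcal B}\lambda_j,
$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. Throughout, the weights on $\mathcal O$ are positive, as the SHIM weights are, but they may be arbitrarily small.

Let $S=-\nabla L(\theta^*)$ be the average score. Let $I$ be the Fisher information at $\theta^*$, and let $I_{\mathcal A}$ be its $\mathcal A\times\mathcal A$ block, which is the information of the model with the zeros known. The *linearized oracle estimate* $\tilde\theta$ is defined by

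$$
\tilde\theta_{\mathcal A}=\theta^*_{\mathcal A}+I_{\mathcal A}^{-1}S_{\mathcal A},
\qquad \tilde\theta_{\mathcal A^c}=0. \tag{3}
$$

We consider two cases, using conditions (R1)–(R4) of the Supplemental Materials.

* In the *fixed case*, the model does not change with $n$, and (R1)–(R3) hold.
* In the *diverging case*, the model may change with $n$, (R1)–(R4) hold, and $q^5/n\to0$.

A *$\sqrt{n/q}$-consistent local minimizer* is a random sequence $\hat\theta$ that satisfies $\|\hat\theta-\theta^*\|=O_p(\sqrt{q/n})$ and is a local minimizer of $Q$ with probability tending to 1.

**Lemma 1.** In either case, suppose that $\sqrt{n/q}\,b_n\to\infty$.

(a) Every $\sqrt{n/q}$-consistent local minimizer satisfies $P(\hat\theta_{\mathcal A^c}=0)\to1$.

(b) If also $\sqrt{ns}\,a_n\to0$, then such a minimizer exists, and every one satisfies $\|\hat\theta-\tilde\theta\|=o_p(n^{-1/2})$.

Since $\tilde\theta-\theta^*$ is an average of independent vectors, only the central limit theorem is needed after Lemma 1.

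### 3.1 Asymptotic Oracle Property When $p$ Is Fixed

**Theorem 1 (Sparsity).** In the fixed case, if $\sqrt n\,b_n\to\infty$, then every $\sqrt n$-consistent local minimizer satisfies $P(\hat\theta_{\mathcal A^c}=0)\to1$.

**Theorem 2 (Asymptotic normality).** In the fixed case, if $\sqrt n\,a_n\to0$ and $\sqrt n\,b_n\to\infty$, then a $\sqrt n$-consistent local minimizer exists, and every one satisfies

$$
\sqrt n\,(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})\to_d \mathrm N(0,I_{\mathcal A}^{-1}).
$$

### 3.2 Asymptotic Oracle Property When $p$ Grows With $n$

**Theorem 3.** In the diverging case, if $\sqrt{ns}\,a_n\to0$ and $\sqrt{n/q}\,b_n\to\infty$, then a $\sqrt{n/q}$-consistent local minimizer exists, and every one has the following properties.

(a) *Sparsity.* $P(\hat\theta_{\mathcal A^c}=0)\to1$.

(b) *Asymptotic normality.* For fixed $m$ and any nonrandom $m\times s$ matrices $A_n$ with $A_nA_n^\top\to G$,

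$$
\sqrt n\,A_nI_{\mathcal A}^{1/2}(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})\to_d\mathrm N(0,G).
$$

The theorems are numbered as in Choi, Li, and Zhu (2010). Their statements concern the local minimizers supplied by their two lemmas. Under the hypotheses of their theorems those minimizers are $\sqrt{n/q}$-consistent, so our statements cover them. Their Theorem 3 assumes $\sqrt{nq}\,a_n\to0$, which implies our assumption because $s\le q$. We use neither of their lemmas.

## 4. CONCLUSION

The oracle property of SHIM follows from one expansion and one inequality. The fixed and diverging cases differ only in the bound on the remainder and in the form of the central limit theorem.

The proof uses curvature only along $\mathcal A$, which matters for this model. If $\beta_k^*=0$, then by (1) the score for every interaction involving $x_k$ vanishes at $\theta^*$, so $I$ is singular. Requiring the whole of $I$ to be positive definite would thus exclude every interaction model with a zero main effect. Condition (R2) allows these models. For penalized estimation in more general nonidentifiable models, see Yoshida and Yoshida (2023).

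## SUPPLEMENTAL MATERIALS

### Part 1. Regularity Conditions

Write $\ell=\log f(V,\theta)$, and let subscripts $j,k,l\in\{1,\ldots,q\}$ on $\ell$ denote partial derivatives in $\theta$. The constants $0<c\le C<\infty$ do not depend on $n$.

**(R1)** At $\theta^*$, $E\ell_j=0$ and $I_{jk}=E(\ell_j\ell_k)=-E\ell_{jk}$, and these expectations are finite.

**(R2)** The eigenvalues of $I_{\mathcal A}$ are at least $c$, and those of $I$ are at most $C$.

**(R3)** The parameter space contains an open ball $\omega$ centered at $\theta^*$, whose radius divided by $\sqrt{q/n}$ tends to infinity. For almost every $V$, all third partial derivatives of $\ell$ exist on $\omega$ and satisfy $|\ell_{jkl}|\le M_{jkl}(V)$ there, where $EM_{jkl}<\infty$. In the fixed case, $\omega$ and $M_{jkl}$ do not depend on $n$.

**(R4)** For all $j,k,l$, we have $EM_{jkl}^2\le C$ and, at $\theta^*$, $E(\ell_j^2\ell_k^2)\le C$ and $E\ell_{jk}^2\le C$.

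In the fixed case, (R1)–(R3) follow from conditions (A)–(C) of Fan and Li (2001). In the diverging case, (R1)–(R4) follow from conditions (E)–(G) of Fan and Peng (2004). The radius in (R3) makes precise their requirement that the neighborhood be "large enough."

### Part 2. Proofs

#### Proof of Lemma 1

By (R1) and (R2), $E\|S\|^2=\operatorname{tr}(I)/n\le Cq/n$. Hence $\|S\|$ and $\|\tilde\theta-\theta^*\|\le\|S\|/c$ are $O_p(\sqrt{q/n})$, and so is the radius of the closed ball

$$
K=\bigl\{\theta:\ \|\theta-\theta^*\|\le\|\tilde\theta-\theta^*\|+n^{-1/2}\bigr\}.
$$

We treat two choices of $\hat\theta$ together:

(i) any $\sqrt{n/q}$-consistent local minimizer of $Q$;

(ii) a minimizer of $Q$ over $K$, possibly on the boundary.

With probability tending to 1, $K\subset\omega$. Then $Q$ is continuous on the compact set $K$, so choice (ii) exists and can be made measurably. Otherwise we set $\hat\theta=\theta^*$ in (ii).

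For both choices, $u=\hat\theta-\theta^*$ satisfies $\|u\|=O_p(\sqrt{q/n})$. From now on we work on the event, of probability tending to 1, that $\hat\theta$ lies in $\omega$ and has its stated minimizing property.

*The expansion.* Define $R$ by

$$
\nabla L(\hat\theta)=-S+Iu+R. \tag{4}
$$

Let $H=\nabla^2L(\theta^*)$ and $\bar M_{jkl}=n^{-1}\sum_iM_{jkl}(V_i)$. By Taylor's formula and (R3), the $j$th coordinate of $R-(H-I)u$ is at most $\frac12\sum_{k,l}\bar M_{jkl}|u_k||u_l|$ in absolute value. The Cauchy–Schwarz inequality then gives

$$
\|R\|\le\|H-I\|_F\,\|u\|+\tfrac12\|\bar M\|_F\,\|u\|^2 .
$$

In the fixed case, $\|H-I\|_F=o_p(1)$ and $\|\bar M\|_F=O_p(1)$ by the law of large numbers. In the diverging case, (R1) and (R4) give $E\|H-I\|_F^2\le Cq^2/n$ and $E\|\bar M\|_F^2\le Cq^3$, so $\|R\|=O_p(q^{5/2}/n)$, where $q^5/n\to0$. In both cases, using (4) and $\|I\|\le C$ for the second bound,

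$$
\|R\|=o_p(n^{-1/2}),\qquad \|\nabla L(\hat\theta)\|=O_p(\sqrt{q/n}). \tag{5}
$$

*The inequality.* Let $\theta$ be either $\tilde\theta$, or $\hat\theta$ with one coordinate $j\notin\mathcal A$ replaced by zero. A sufficiently small step from $\hat\theta$ toward $\theta$ cannot decrease $Q$. For choice (i), this is local minimality. For choice (ii), it holds because $K$ is convex and contains $\theta$. Indeed, $\tilde\theta\in K$ by definition, and replacing $\hat\theta_j$ by $\theta_j^*=0$ does not increase the distance to $\theta^*$.

Since the penalty is convex, for small $t>0$ we have

$$
0\le L\bigl(\hat\theta+t(\theta-\hat\theta)\bigr)-L(\hat\theta)+t\sum_j\lambda_j\bigl(|\theta_j|-|\hat\theta_j|\bigr).
$$

Dividing by $t$ and letting $t\downarrow0$ gives the two point inequality

$$
\nabla L(\hat\theta)^\top(\hat\theta-\theta)\le\sum_j\lambda_j\bigl(|\theta_j|-|\hat\theta_j|\bigr). \tag{6}
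$$

*Sparsity.* In (6), take $\theta$ to be $\hat\theta$ with coordinate $j\notin\mathcal A$ replaced by zero. This gives $\lambda_j|\hat\theta_j|\le|\partial_jL(\hat\theta)|\,|\hat\theta_j|$. Thus $\hat\theta_j=0$ whenever $|\partial_jL(\hat\theta)|<\lambda_j$.

By (5), the event $\|\nabla L(\hat\theta)\|<b_n$ has probability tending to 1, and on it $\hat\theta_{\mathcal B}=0$. Every $j\in\mathcal O$ has a parent in $\mathcal B$, so on the same event (1) gives $\partial_jL(\hat\theta)=0<\lambda_j$. Hence $\hat\theta_{\mathcal O}=0$ as well. This proves (a).

*Distance to $\tilde\theta$.* On that event, both $u$ and $h=\hat\theta-\tilde\theta$ vanish outside $\mathcal A$. By (3),

$$
(-S+Iu)_{\mathcal A}=-S_{\mathcal A}+I_{\mathcal A}u_{\mathcal A}=I_{\mathcal A}h_{\mathcal A}.
$$

Now (R2), (4), and (6) with $\theta=\tilde\theta$ give

$$
c\|h\|^2\le h_{\mathcal A}^\top I_{\mathcal A}h_{\mathcal A}
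=\nabla L(\hat\theta)^\top h-R^\top h
\le\sum_{j\in\mathcal A}\lambda_j|h_j|+\|R\|\|h\|
\le\bigl(\sqrt s\,a_n+\|R\|\bigr)\|h\|.
$$

If $\sqrt{ns}\,a_n\to0$, it follows from (5) that $\|h\|=o_p(n^{-1/2})$.

*Existence.* In particular, for choice (ii), with probability tending to 1,

$$
\|\hat\theta-\theta^*\|\le\|\tilde\theta-\theta^*\|+\|h\|<\|\tilde\theta-\theta^*\|+n^{-1/2}.
$$

So $\hat\theta$ is interior to $K$, and is therefore a local minimizer of $Q$. This proves (b). ∎

#### Proof of Theorems 1–3

Sparsity and existence are contained in Lemma 1. Let $\psi_i=\nabla_{\mathcal A}\log f(V_i,\theta^*)$. These vectors are independent and identically distributed, with mean zero and covariance $I_{\mathcal A}$. Under the hypotheses of Theorem 2 or 3, Lemma 1(b) and (3) give

$$
\Bigl\|\sqrt n\,(\hat\theta_{\mathcal A}-\theta^*_{\mathcal A})-n^{-1/2}\sum_{i=1}^nI_{\mathcal A}^{-1}\psi_i\Bigr\|=o_p(1). \tag{7}
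$$

Theorem 2 follows from the central limit theorem and Slutsky's lemma.

For Theorem 3(b), $\|A_n\|$ is bounded because $A_nA_n^\top\to G$, and $\|I_{\mathcal A}^{1/2}\|\le\sqrt C$. By (7), the statistic therefore equals $\sum_iY_i+o_p(1)$, where $Y_i=n^{-1/2}A_nI_{\mathcal A}^{-1/2}\psi_i$. By (R2) and (R4),

$$
\sum_i\operatorname{Cov}(Y_i)=A_nA_n^\top\to G,
\qquad
\sum_iE\|Y_i\|^4\le\frac{\|A_n\|^4}{c^2n}\,E\|\psi_1\|^4\le\frac{C\|A_n\|^4s^2}{c^2n}\to0 .
$$

For a triangular array of centered vectors in $\mathbb R^m$, independent within each row, these two limits imply $\sum_iY_i\to_d\mathrm N(0,G)$. This is Lyapunov's form of the Lindeberg–Feller theorem (van der Vaart 1998, proposition 2.27). Slutsky's lemma completes the proof. ∎
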